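# Minimax Optimality of Cross-Validated Long-Run Variance Thresholding for Sparse Covariance Estimation in High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding estimators of a sparse covariance matrix are analyzed under the spectral norm with a sufficiently large threshold, but they are computed with a threshold chosen by cross-validation under the Frobenius norm. The selected threshold can be far too small for the usual theory to apply. This paper studies the long-run variance thresholding estimator of Zhang and Gao (2026), tuned by block cross-validation. For soft thresholding, the adaptive lasso and SCAD, we prove that it attains the minimax spectral-norm rate, with no logarithmic loss, over both exactly and approximately sparse classes. The data may be non-Gaussian and strongly mixing, and the result is new even for independent Gaussian data. Hard thresholding attains the same rate under approximate sparsity, but can miss it under exact sparsity. We also show that the long-run variance is essential: one series that is more persistent than the others can make cross-validated universal and adaptive thresholding inconsistent.

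## 1 Introduction

Large covariance matrices enter portfolio choice, principal component analysis and the study of gene networks. When the dimension $p$ exceeds the sample size $n$, a standard remedy for the inconsistency of the sample covariance matrix is to assume sparsity and set small entries to zero. Bickel and Levina (2008) and Rothman, Levina and Zhu (2009) obtained spectral-norm rates for a common threshold, and Cai and Zhou (2012) proved that these rates are minimax. Cai and Liu (2011) scaled each threshold by the estimated standard deviation of its entry.

For dependent observations, rates were derived by Chen, Xu and Wu (2013) and Shu and Nan (2019). Zhang and Gao (2026) observed that the relevant scale of an entry is then its long-run variance $\theta_{ij}$, and proposed the thresholds $\delta(\hat\theta_{ij}\log p/n)^{1/2}$. Their rate holds when $\delta$ is a sufficiently large constant. In computations they select $\delta$ by block cross-validation, and they leave the justification of this choice open.

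The same gap exists for independent data. Bickel and Levina (2008, Section 3) analyzed cross-validation under the Frobenius norm and noted that the desired spectral-norm statement is stronger than what they proved. The closest result known to us is that of Cai and Liu (2011, Section 4). It covers independent Gaussian data, a fixed finite grid of values of $\delta$, and $O((\log p)^\gamma)$ nonzero entries per row with $\gamma<1$. They suggested that growing grids and more general matrices could also be treated. Fang, Wang and Feng (2016) compared cross-validation schemes numerically, and Liu, Song and Feng (2026) used blockwise validation in a related time series problem. Two questions remain.

- Does Frobenius cross-validation give the optimal spectral-norm rate for general sparse matrices and dependent, non-Gaussian data?
- With a large fixed $\delta$, a common threshold already attains this rate when the $\theta_{ij}$ are bounded. Does estimating $\theta_{ij}$ matter for the rate once $\delta$ is chosen from the data?

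The usual proofs require the threshold to remove essentially all noise. Cross-validation does not do this. It may select $\delta$ near or below $\sqrt2$, where the number of surviving noise entries can exceed $p$. Moreover, its criterion measures the average row, whereas the spectral norm is at least the Euclidean norm of the worst row.

This paper makes three contributions. First, for Lipschitz thresholding functions we answer the first question affirmatively, with the exact minimax rate and no distributional assumption beyond tails, mixing and nondegeneracy. Second, we show that hard thresholding behaves differently. Its worst-case loss relative to the minimax rate is a factor of order $\log p/\log\log p$ in the matrix $L_1$ norm, and at least the square root of this factor in the spectral norm. Third, we show that omitting the long-run variance costs a power of $p$.

Section 2 describes the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in Section 5. For a matrix $\mathbf A$, we write $\|\mathbf A\|_2$, $\|\mathbf A\|_1$ and $\|\mathbf A\|_F$ for the spectral norm, the largest absolute column sum and the Frobenius norm. For symmetric matrices, $\|\mathbf A\|_2\le\|\mathbf A\|_1$. We write $I(\cdot)$ for an indicator and $x_+=\max(x,0)$.

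## 2 Methodology

### 2.1 Setting and Method

Let $\boldsymbol y_t=(y_{1t},\dots,y_{pt})'$ be fourth-order stationary with covariance matrix $\boldsymbol\Sigma_y=(\sigma_{ij})$. The estimators below are location invariant, so we take $E\boldsymbol y_t=0$. The mixing coefficient $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $t$, all $A\in\sigma(\boldsymbol y_u:u\le t)$ and all $B\in\sigma(\boldsymbol y_u:u\ge t+k)$. The long-run variances are

$$\theta_{ij}=\sum_{h\in\mathbb Z}\Gamma_{ij}(h),\qquad \Gamma_{ij}(h)=\operatorname{Cov}(y_{i0}y_{j0},\,y_{ih}y_{jh}).$$

A thresholding function $s_\lambda(z)$ is odd in $z$, satisfies $s_{c\lambda}(cz)=cs_\lambda(z)$ for $c>0$, and obeys

$$|s_\lambda(z)|\le|z|,\qquad s_\lambda(z)=0\ \text{ for }|z|\le\lambda,\qquad |s_\lambda(z)-z|\le\lambda. \tag{1}$$

We call it a *Lipschitz rule* if, for some constant $\Lambda$,

$$|s_\lambda(z)-s_{\lambda'}(z')|\le\Lambda(|z-z'|+|\lambda-\lambda'|).$$

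Soft thresholding, SCAD and the adaptive lasso $z(1-|\lambda/z|^\eta)_+$ with $\eta\ge1$ are Lipschitz rules. The *hard rule* $zI(|z|>\lambda)$ is not.

### 2.2 Estimation

For a set $U$ of time points, let $\bar y_{i,U}$ be the sample mean over $U$ and put $z_{ij,t}=(y_{it}-\bar y_{i,U})(y_{jt}-\bar y_{j,U})$. Define $\hat\sigma_{ij,U}=|U|^{-1}\sum_{t\in U}z_{ij,t}$ and

$$\hat\Gamma_{ij,U}(h)=\frac1{|U|}\sum_{t:\ t,\,t-h\in U}(z_{ij,t}-\hat\sigma_{ij,U})(z_{ij,t-h}-\hat\sigma_{ij,U}),\qquad \hat\theta_{ij,U}=\Big\{\sum_{|h|<n}\mathcal K\Big(\frac h{b_{ij}}\Big)\hat\Gamma_{ij,U}(h)\Big\}_+ .$$

Here $\mathcal K$ is a kernel and $b_{ij}=b_{ji}$ is a bandwidth. Let $\widehat{\boldsymbol\Sigma}_U=(\hat\sigma_{ij,U})$ and

$$\widehat{\boldsymbol\Sigma}^*_U(\delta)=\big(s_{\lambda_{ij}}(\hat\sigma_{ij,U})\big),\qquad \lambda_{ij}=\delta\sqrt{\hat\theta_{ij,U}\log p/|U|}. \tag{2}$$

The tuning procedure is that of Zhang and Gao (2026, Section 3.3). Fix $K\ge2$ and divide $\{1,\dots,n\}$ into consecutive blocks $V_1,\dots,V_K$ whose lengths differ by at most one. The training set $T_k$ consists of the points at distance greater than $\ell_n$ from $V_k$, where $0\le\ell_n\le n/\log p$. In particular, no buffer is required. Let $\hat\delta$ be any minimizer of

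$$\widehat R(\delta)=\frac1K\sum_{k=1}^K\big\|\widehat{\boldsymbol\Sigma}^*_{T_k}(\delta)-\widehat{\boldsymbol\Sigma}_{V_k}\big\|_F^2,\qquad \delta\in\{j/M:0\le j\le4M\}. \tag{3}$$

The final estimator $\widehat{\boldsymbol\Sigma}^*_y$ is (2) with $U=\{1,\dots,n\}$ and $\delta=\hat\delta$.

Replacing $\hat\theta_{ij,U}$ by $1$ in both (2) and (3) gives the cross-validated universal estimator $\widehat{\boldsymbol\Sigma}^g_y$. Replacing it by $\hat\Gamma_{ij,U}(0)$ gives the cross-validated adaptive estimator $\widehat{\boldsymbol\Sigma}^c_y$ of Cai and Liu (2011).

## 3 Theoretical Properties

### 3.1 Asymptotic properties when $n\to\infty$ and $p\to\infty$

**Assumption 1.** For some $\iota\in[0,1)$ and $s_1\ge1$, we have $\max_i\sum_j|\sigma_{ij}|^\iota\le s_1$, with $0^0=0$. The effective sparsity $s_*=s_1(n/\log p)^{\iota/2}$ is at most $p^{1-\zeta}$ for a constant $\zeta>0$.

**Assumption 2.** There are positive constants $K_1,K_2,\gamma_1,C_L$ with $E\exp(K_1|y_{jt}|^{\gamma_1})\le K_2$ and $\theta_{ij}\ge C_L$ for all $i,j,t$.

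**Assumption 3.** There are positive constants $K_3,\gamma_2$ with $\alpha(k)\le\exp(-K_3k^{\gamma_2})$ for all $k\ge1$.

**Assumption 4.** The kernel satisfies $|\mathcal K(x)-1|\le K_4|x|$ and $|\mathcal K(x)|\le K_4/(1+x^2)$ for a constant $K_4$. The bandwidths, which may depend on the data, lie in $[n^{\gamma_3},n^{1/2-\gamma_3}]$ for a constant $\gamma_3>0$.

Assumptions 2 and 3 are the tail and mixing conditions of Zhang and Gao (2026). Assumption 4 is somewhat stronger than their kernel condition. It covers the Bartlett kernel with bandwidth $n^{1/3}$, and the Parzen, Tukey–Hanning and quadratic spectral kernels with bandwidth $n^{1/5}$. Throughout, we suppose that

$$n^\xi\le p\le\exp(n^{c_0}), \tag{4}$$

where $\xi>0$ is arbitrary and $c_0>0$ is a small constant depending only on $\gamma_1,\gamma_2,\gamma_3$. All $O_p$ bounds are uniform over processes satisfying the assumptions with given constants.

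**Theorem 1.** *Let Assumptions 1–4 and (4) hold, and let $M\ge\log p$. For every Lipschitz rule,*

$$\|\widehat{\boldsymbol\Sigma}^*_y-\boldsymbol\Sigma_y\|_2\le\|\widehat{\boldsymbol\Sigma}^*_y-\boldsymbol\Sigma_y\|_1=O_p\Big\{s_1\Big(\frac{\log p}n\Big)^{(1-\iota)/2}\Big\}. \tag{5}$$

**Remark 1.** Suppose that $\xi>1$ and $4\le s_1=O\{n^{(1-\iota)/2}(\log p)^{-(3-\iota)/2}\}$. Cai and Zhou (2012, Theorem 2) show that every estimator then has worst-case mean squared spectral error at least of order $s_1^2(\log p/n)^{1-\iota}$, already for independent Gaussian data. The restriction on $s_*$ holds automatically in this range. Thus (5) is the minimax rate. It is attained without knowledge of $\iota$, $s_1$ or the long-run variances, and the largest eigenvalue of $\boldsymbol\Sigma_y$ may diverge.

### 3.2 Choice of the thresholding function

For a large fixed $\delta$, all functions satisfying (1) give the same rate. This is no longer true after cross-validation. Put $\kappa=\max(1,\|\boldsymbol\Sigma_y\|_2)$. The entries of $\boldsymbol\Sigma_y$ are bounded, so $\kappa=O(s_1)$.

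**Theorem 2.** *Let Assumptions 1–4 and (4) hold, let $M\ge1$ be arbitrary, and put $g=\kappa\log p/s_*$. For the hard rule,*

$$\|\widehat{\boldsymbol\Sigma}^*_y-\boldsymbol\Sigma_y\|_1=O_p\Big\{\frac{1+g}{\log(e+g)}\,s_1\Big(\frac{\log p}n\Big)^{(1-\iota)/2}\Big\}.$$

*In particular, (5) holds if $s_1\ge\kappa\log p$, and also if $\iota>0$ and $\log p\le n^{\iota/(2+\iota)}$. In all cases it holds up to a factor $\log p/\log\log p$.*

The extra factor cannot be removed. For $0<\sigma_n<1$, let $\boldsymbol\Sigma(\sigma_n)$ have unit diagonal, the value $\sigma_n$ in positions $(2m-1,2m)$ and $(2m,2m-1)$ for $1\le m\le\lfloor p/4\rfloor$, and zeros elsewhere. It satisfies Assumption 1 with $\iota=0$ and $s_1=2$.

**Theorem 3.** *Let Assumption 4 and (4) hold, and let $M\ge\log p$. There are $\sigma_n\to0$ and $c>0$ such that, for independent $N(0,\boldsymbol\Sigma(\sigma_n))$ observations and the hard rule, with probability tending to one,*

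$$\|\widehat{\boldsymbol\Sigma}^*_y-\boldsymbol\Sigma_y\|_1\ge c\,\frac{\log p}{\log\log p}\sqrt{\frac{\log p}n},\qquad \|\widehat{\boldsymbol\Sigma}^*_y-\boldsymbol\Sigma_y\|_2\ge c\sqrt{\frac{\log p}{\log\log p}}\sqrt{\frac{\log p}n}.$$

**Remark 2.** If $M$ is fixed and $\log s_*=o(\log p)$, then (5) holds for both types of rule; see Section 5. The reason is that the critical value $\sqrt2$ is irrational, so a fixed grid forces $\hat\delta$ strictly above it. This explains why the loss in Theorem 3 does not appear in Cai and Liu (2011).

**Remark 3.** For independent and identically distributed data, Theorems 1–3 also hold for the original procedure of Cai and Liu (2011). That procedure uses $\hat\Gamma_{ij,U}(0)$ and a fixed number of random splits into parts of sizes $n_1\asymp n_2\asymp n$. Our proofs treat one split at a time, and the observations can be relabeled for each split. The extension to fine grids that they suggested is therefore true for Lipschitz rules and false for the hard rule.

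### 3.3 Comparison with other thresholding methods

Fix $0<\phi_1<\phi_2<1$. Consider the stationary Gaussian process

$$\boldsymbol y_t=\boldsymbol\Phi\boldsymbol y_{t-1}+\boldsymbol\varepsilon_t,\qquad \boldsymbol\Phi=\operatorname{diag}(\phi_1,\dots,\phi_1,\phi_2),\qquad\boldsymbol\Sigma_y=\boldsymbol\Sigma(\sigma_n). \tag{6}$$

It is an invertible linear transformation of independent AR(1) series. For Gaussian processes, $\alpha(k)$ is at most the largest linear correlation between past and future (Kolmogorov and Rozanov, 1960), so $\alpha(k)\le\phi_2^k$. The zero entries outside and inside the last row and column have long-run variances, respectively,

$$\vartheta_1=\frac{1+\phi_1^2}{1-\phi_1^2}\qquad\text{and}\qquad\vartheta_2=\frac{1+\phi_1\phi_2}{1-\phi_1\phi_2}>\vartheta_1 .$$

**Theorem 4.** *Let (4) hold, let $M\ge\log p$, and use the hard, soft or adaptive lasso rule. For every $\eta_0>0$ there is $\sigma_n\to0$ such that, under (6), with probability tending to one,*

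$$\min\big\{\|\widehat{\boldsymbol\Sigma}^g_y-\boldsymbol\Sigma_y\|_2,\ \|\widehat{\boldsymbol\Sigma}^c_y-\boldsymbol\Sigma_y\|_2\big\}\ge n^{-1/2}\,p^{\frac12(1-\vartheta_1/\vartheta_2)-\eta_0}.$$

For $\phi_1=0.5$ and $\phi_2=0.8$, the coefficients simulated by Zhang and Gao (2026), the exponent is $1/7-\eta_0$. With $\eta_0$ small, both errors then diverge when $p\ge n^4$. For the same process, Theorem 1 gives the error $O_p(\sqrt{\log p/n})$ when the long-run variance is used.

## 4 Conclusion

Frobenius cross-validation controls the average amount of noise that survives in a row. Scaling by the long-run variance gives every row approximately the same expected amount. For Lipschitz rules this is enough to obtain the minimax spectral-norm rate, and Theorems 3 and 4 show what is lost when the rule has a jump or the scale ignores serial dependence.

We have not optimized the exponent $c_0$. We have also not determined the exact spectral-norm loss of the hard rule, whose worst case lies between the orders $(\log p/\log\log p)^{1/2}$ and $\log p/\log\log p$.

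## 5 Appendix: Proofs

The positive constants $C$ and $c$ may change from line to line, and inequalities are asserted for large $n$. Put

$$L=\log p,\qquad\varepsilon=L^{-50},\qquad w=L^{-3}.$$

By (4), $\log n\le L/\xi$. Lemma 2 involves finitely many terms $L^Cn^{-c}$, with exponents depending only on $\gamma_1,\gamma_2,\gamma_3$. We choose $c_0$ so that all of them are $o(\varepsilon)$.

A *sample* $U$ is one of $\{1,\dots,n\}$, $T_k$ and $V_k$. It is a union of at most two intervals, and $|U|\asymp n$. Define

$$\mu^U_{ij}=\sqrt{|U|/\theta_{ij}}\;\sigma_{ij},\qquad Z^U_{ij}=\sqrt{|U|/\theta_{ij}}\,(\hat\sigma_{ij,U}-\sigma_{ij}),\qquad a^U_{ij}=\sqrt{\hat\theta_{ij,U}/\theta_{ij}}.$$

In these units the threshold is $a^U_{ij}\tau$, where $\tau=\delta\sqrt L$. We write $\hat\tau=\hat\delta\sqrt L$.

For a standard normal $G$, let $F(v)=P(|G|>v)$ and $N(v)=pF(v)$. The normal hazard rate at $v\ge0$ lies between $v$ and $v+1$. Hence

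$$\frac{F(v)}{F(v')}\ge e^{(v'^2-v^2)/2}\quad(0\le v\le v'),\qquad \frac{F(v)}{F(v')}\le e^{6\sqrt L\,(v'-v)}\quad(v\le v'\le5\sqrt L). \tag{7}$$

We use two published results.

**(D)** (Davydov, 1968.) If $X$ depends on observations up to time $t$ and $Y$ on observations from time $t+k$ on, then for $1/a+1/b<1$,

$$|\operatorname{Cov}(X,Y)|\le12\,\alpha(k)^{1-1/a-1/b}\|X\|_{L^a}\|Y\|_{L^b}.$$

In particular, $\sum_h(1+|h|)\,|\operatorname{Cov}(y_{i0}y_{j0},y_{ih}y_{lh})|\le C$, and so $\theta_{ij}\le C$.

**(Z)** (Zaitsev, 1987, Theorem 1.1, with Strassen, 1965.) Let $S$ be a sum of independent centered vectors in $\mathbb R^d$, each of Euclidean norm at most $b$. For every $x>0$, $S$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $Cd^{5/2}\exp\{-x/(Cd^{5/2}b)\}$.

The use of (Z) for joint exceedances of sample covariances follows Cai, Liu and Xia (2013). The decoupling by discretization in Lemma 2 is in the spirit of Berkes and Philipp (1979).

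**Lemma 1.** *Let $f_t$ and $f'_t$ be functions of $\boldsymbol y_t$ bounded by one, let $J\subset\{1,\dots,n\}$, and let $h\ge0$. Put $X_t=f_tf'_{t-h}$. Then*

$$P\Big(\Big|\sum_{t\in J}(X_t-EX_t)\Big|>L^C\sqrt{|J|}\Big)\le e^{-L^5}.$$

**Proof.** Let $q=\lceil L^{7/\gamma_2}\rceil$ and $m=\lceil L^5\rceil$. Join $t$ and $t'$ when $\{t,t-h\}$ and $\{t',t'-h\}$ are within distance $q$. This graph has degree at most $6q+2$, so $J$ splits into $6q+3$ classes without edges.

Within a class, a mixed moment of the $X_t$ of order at most $2m$ differs by at most $Cm\alpha(q)$ from its value for independent copies. If $h\le q$, this follows by applying (D) successively to the separated intervals $[t-h,t]$. If $h>q$, all time points involved are separated, and (D) factorizes both moments over single time points.

The $2m$-th moment of the centered class sum therefore differs from its independent version by at most $(2n)^{2m}Cm\alpha(q)\le1$. By Hoeffding's inequality, the independent version has $L^{2m}$ norm at most $C\sqrt{m|J|}$. Add the classes and apply Markov's inequality. ∎

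For a fixed row $i$, define the long-run correlations

$$\rho_{jl}=(\theta_{ij}\theta_{il})^{-1/2}\sum_h\operatorname{Cov}(y_{i0}y_{j0},y_{ih}y_{lh}).$$

Let $(G_j)_{j\le p}$ and $(G'_j)_{j\le p}$ be independent centered Gaussian vectors, each with covariance matrix $(\rho_{jl})$.

**Lemma 2.** *(i) For every sample $U$, $P(\max_{i,j}|a^U_{ij}-1|>\varepsilon)\le e^{-L^4}$.*

*(ii) Fix $i$, $k$ and $J\subset\{1,\dots,p\}$ with $|J|\le L^2$. The vector $(Z^{T_k}_{ij},Z^{V_k}_{ij})_{j\in J}$ can be coupled with $(G_j,G'_j)_{j\in J}$ so that all coordinates agree within $\varepsilon$, except with probability $e^{-L^4}$. The same holds for the full-sample vector $(Z_{ij})_{j\in J}$ and $(G_j)_{j\in J}$.*

**Proof.** Truncate each $y_{jt}$ at $L^{5/\gamma_1}$. This changes the data with probability $O(e^{-cL^5})$, and changes moments of order at most four by $O(e^{-cL^5})$. Every other exceptional event below also has probability $O(e^{-cL^5})$.

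(i) By Lemma 1, all $|\bar y_{j,U}|$ and $|\hat\sigma_{ij,U}-\sigma_{ij}|$ are at most $L^Cn^{-1/2}$. Applying it again gives, uniformly in $i,j,h$,

$$\hat\Gamma_{ij,U}(h)=\frac{n_h}{|U|}\Gamma_{ij}(h)+O(L^Cn^{-1/2}), \tag{8}$$

where the number $n_h$ of available pairs satisfies $|U|-2|h|\le n_h\le|U|$. Assumption 4 gives $\sum_h|\mathcal K(h/b)|\le Cb$. Together with $\sum_h|h||\Gamma_{ij}(h)|\le C$, this yields

$$|\hat\theta_{ij,U}-\theta_{ij}|\le C/b_{ij}+L^Cb_{ij}n^{-1/2}\le L^Cn^{-\gamma_3}.$$

(ii) Cut the intervals forming $T_k$ and $V_k$ into blocks of length $\lfloor n^{1/4}\rfloor$, each followed by a gap of length $q$, with $q$ as in Lemma 1. Gaps and remainders contain at most $Cqn^{3/4}$ points. By Lemma 1, deleting them and the products of sample means changes each coordinate by at most $L^Cn^{-1/8}$. What remains is a sum of centered block vectors of dimension $d\le2L^2$, each of norm at most $L^Cn^{-1/4}$.

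Round their coordinates to multiples of $n^{-2}$. A rounded vector $X$ takes at most $(3n^2)^d$ values. If $\mathcal F$ is generated by the earlier blocks, then

$$E|P(X=x\mid\mathcal F)-P(X=x)|\le2\alpha(q)$$

for every $x$. The joint law of the rounded vectors is therefore within total variation distance $n(3n^2)^d\alpha(q)\le e^{-L^5}$ of the product of its marginals. We may thus replace the original block vectors by independent copies, at a cost of $2/n$ in each coordinate of the sum.

Apply (Z) with $x=n^{-1/8}$. By (D), the covariance matrix $\mathbf A$ of the resulting Gaussian vector differs entrywise by $O(qn^{-1/4})$ from the covariance matrix $\mathbf B$ of $(G_j,G'_j)_{j\in J}$. Hence

$$\|\mathbf A^{1/2}-\mathbf B^{1/2}\|_2\le\|\mathbf A-\mathbf B\|_2^{1/2}\le L^Cn^{-1/8}.$$

Generate both Gaussian vectors from one standard normal vector, whose norm exceeds $L^3$ with probability $O(e^{-cL^5})$. Composing these couplings proves the claim. The full sample is treated in the same way. ∎

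By Lemma 2 and (7), for $v,v'\le4\sqrt L$,

$$P(|Z^U_{ij}|>v)\le CF(v),\qquad P(|Z^{T_k}_{ij}|>v,\ |Z^{V_k}_{ij}|>v')\le CF(v)F(v'). \tag{9}$$

Let $\mathcal E$ be the event that $|Z^U_{ij}|\le3\sqrt L$ and $|a^U_{ij}-1|\le\varepsilon$ for all $i,j,U$. Then $P(\mathcal E)\to1$. Pathwise bounds below are understood to hold on $\mathcal E$.

Uncorrelated coordinates need not be independent, so zeros in $\boldsymbol\Sigma_y$ do not force zeros among the $\rho_{jl}$. The next bound replaces independence.

**Lemma 3.** *For every row $i$ and every $j$, $\sum_l\rho_{jl}^2\le C\kappa$.*

**Proof.** For a unit vector $\boldsymbol u$, Hölder's inequality gives

$$\|y_{ih}\,\boldsymbol u'\boldsymbol y_h\|_{L^{4/3}}\le\|y_{ih}\|_{L^4}\|\boldsymbol u'\boldsymbol y_h\|_{L^2}\le C\sqrt\kappa.$$

Use (D) with exponents $8$ and $4/3$ for $h\ne0$, and Hölder's inequality for $h=0$. Then

$$\Big|\sum_lu_l\sqrt{\theta_{ij}\theta_{il}}\,\rho_{jl}\Big|\le\sum_h|\operatorname{Cov}(y_{i0}y_{j0},\,y_{ih}\boldsymbol u'\boldsymbol y_h)|\le C\sqrt\kappa\Big(1+\sum_{h\ge1}\alpha(h)^{1/8}\Big).$$

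Take the supremum over $\boldsymbol u$ and use $\theta_{ij},\theta_{il}\ge C_L$. ∎

**Lemma 4.** *Write $Z=Z^{T_k}$ and $Z'=Z^{V_k}$. For a row $i$, a nonrandom set $J$ and $0\le v\le3\sqrt L$, let*

$$H_i(v)=\sum_{j\in J}I(|Z_{ij}|>v),\qquad Y_i(v)=\sum_{j\in J}\theta_{ij}\operatorname{sgn}(Z_{ij})I(|Z_{ij}|>v)Z'_{ij}.$$

*Then*

$$\big\|H_i(v)-|J|F(v)\big\|_{L^2}+\|Y_i(v)\|_{L^2}\le C\sqrt{\kappa N(v)}+L^{-10}N(v).$$

*The bound for $H_i$ also holds for the full sample.*

**Proof.** Write $N=N(v)$. Expansion in Hermite polynomials shows that $\operatorname{Cov}\{f(G_j),f(G_l)\}\le\rho_{jl}^2Ef(G)^2$ for even $f$, and that $|Ef(G_j)f(G_l)|\le|\rho_{jl}|Ef(G)^2$ for odd $f$. Since $EG'_jG'_l=\rho_{jl}$, Lemma 3 gives, for even and odd $f$ respectively,

$$\operatorname{Var}\sum_{j\in J}f(G_j)\le C\kappa p\,Ef(G)^2,\qquad E\Big\{\sum_{j\in J}\theta_{ij}f(G_j)G'_j\Big\}^2\le C\kappa p\,Ef(G)^2. \tag{10}$$

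This proves the lemma with $(G,G')$ in place of $(Z,Z')$.

To transfer it, expand the squares and apply Lemma 2(ii) to each pair $\{j,l\}$. Put

$$B_j=I(|G_j|\ge v-\varepsilon)(1+|G'_j|),\qquad D_j=I\big(\big||G_j|-v\big|\le\varepsilon\big)(1+|G'_j|)+\varepsilon B_j.$$

When the coupling succeeds, the $j$-th summand of $H_i$ or $Y_i$ and its Gaussian version are bounded by $CB_j$ and differ by at most $CD_j$. By (7), (10) and the independence of $G$ and $G'$,

$$E\Big(\sum B_j\Big)^2\le C(N^2+\kappa N),\qquad E\Big(\sum D_j\Big)^2\le C\varepsilon\sqrt L\,(N^2+\kappa N).$$

The second moments therefore change by at most

$$CE\Big(\sum B_j\Big)\Big(\sum D_j\Big)\le CL^{-24}(N^2+\kappa N).$$

Likewise, $EH_i$ changes by at most $C\varepsilon\sqrt LN$. Since $E(Z'_{ij})^4\le Cn^2$, the Cauchy–Schwarz inequality shows that failed couplings contribute at most $Cp^2ne^{-L^4/2}$ in total. This is negligible because $N\ge p^{-4}$. ∎

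The next lemma passes from the average row to the worst row.

**Lemma 5.** *Let $Z$ refer to the full sample. Let $c\sqrt L\le t\le4\sqrt L$ and $\beta\ge1$, with $e^\beta F(t)\le1$. Let $J_1,\dots,J_p$ be nonrandom sets with $|J_i|F(t)\le\nu$. Put*

$$\psi(z)=\{\beta+t(|z|-t)/4\}\,I(|z|>t).$$

*Then, with probability $1-O(p^{-1})$,*

$$\max_i\sum_{j\in J_i}\psi(Z_{ij})\le C(e^\beta\nu+\kappa L).$$

**Proof.** Fix $i$ and put $k=\lceil\kappa+e^\beta\nu/L\rceil$. As in Lovász (1966), partition $J_i$ into $k$ classes so as to minimize the sum of $\rho_{jl}^2$ over pairs in the same class. Moving one index cannot lower this sum. By Lemma 3, each $j$ therefore satisfies

$$\sum_{l\ne j\text{ in the class of }j}\rho_{jl}^2\le C\kappa/k\le C. \tag{11}$$

Subdivide to obtain at most $2k$ classes of size at most $\lceil|J_i|/k\rceil$. Each class $\mathcal C$ satisfies (11) and $|\mathcal C|e^\beta F(t)\le L+1$. Over all rows there are at most $p^2$ nonempty classes. It suffices to show that $\sum_{j\in\mathcal C}\psi(Z_{ij})\le CL$ except with probability $O(p^{-4})$.

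Join $j,l\in\mathcal C$ if $|\rho_{jl}|>L^{-3}$. By (11), the degrees are at most $CL^6$. Call $j$ an exceedance if $|Z_{ij}|>t$.

*Connected sets.* There are at most $p(CmL^6)^m$ connected sets of size $m$. By (11), the correlation matrix of such a set has norm at most $1+C\sqrt m$. Consider the $2^m$ signed sums of its Gaussian coordinates. By Lemma 2(ii), all its indices are exceedances with probability at most

$$2^m\exp\Big\{-\frac{mt^2}{8(1+C\sqrt m)}\Big\}+e^{-L^4}.$$

This is at most $p^{-6}$ for a sufficiently large constant $m$. Except with probability $O(p^{-4})$, every connected component of exceedances thus has fewer than $m$ elements. The exceedances then split into $m$ sets without edges.

*Sets without edges.* Suppose that, in addition, $\sum_{j\in\mathcal C}\psi(Z_{ij})>8mL$. Then one of these $m$ sets has sum greater than $8L$. As $\psi\ge1$ on exceedances, it has a subset $S$ with $|S|\le8L+1$ and $\sum_{j\in S}\psi(Z_{ij})>8L$.

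Fix such a set $S$ without edges. Put $t'=t-\varepsilon$ and

$$f(z)=I(|z|>t')\exp\{\beta+t(|z|-t')/4\}.$$

By Lemma 2(ii) and Markov's inequality, the event just described has probability at most $e^{-8L}E\prod_{j\in S}f(G_j)+e^{-L^4}$.

The eigenvalues of $(\rho_{jl})_{j,l\in S}$ lie within $L^{-3/2}$ of one. The density of $(G_j)_{j\in S}$ is therefore at most twice that of independent normal variables with variance $\omega^2=1+L^{-3/2}$. By (7), the overshoot of $|G|$ above $x>0$ is stochastically smaller than an exponential variable of rate $x$. Hence

$$Ef(\omega G)\le2e^\beta F(t'/\omega)\le4e^\beta F(t).$$

Summing over $S$ gives the bound

$$2e^{-8L}\{1+4e^\beta F(t)\}^{|\mathcal C|}+p^{8L+2}e^{-L^4}=O(p^{-4}).\qquad∎$$

We now locate the cross-validated threshold. Define $\tau_1$ by $N(\tau_1)=s_*L^{20}$. By Assumption 1, $c\sqrt L\le\tau_1\le\sqrt{2L}$. For a given sample, call an entry

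- *null* if $|\mu_{ij}|\le w$,
- *weak* if $w<|\mu_{ij}|\le\tau_1/3$,
- *strong* otherwise.

A row has at most $Cs_*(\sqrt L/x)^\iota$ entries with $|\mu_{ij}|>x$. It thus has at most $Cs_*L^4$ weak entries and $Cs_*$ strong ones. A weak entry can survive a level $\tau\ge\tau_1$ only if $|Z_{ij}|>\tau_1/2$, and $F(\tau_1/2)\le p^{-c}$. We also have $\kappa\le Cs_*$ and

$$\sum_j\min(|\mu_{ij}|,\sqrt L)\le L^{(1-\iota)/2}\sum_j|\mu_{ij}|^\iota\le Cs_*\sqrt L. \tag{12}$$

**Lemma 6.** *(i) For a Lipschitz rule or the hard rule, and any $M$, $P(\hat\tau\ge\tau_1)\to1$.*

*(ii) For a Lipschitz rule and $M\ge L$, $N(\hat\tau)=O_p(s_*L)$.*

*(iii) For the hard rule and any $M$, $N(\hat\tau)=O_p(s_*)$.*

Part (i) develops the idea of Cai and Liu (2011) that a very small threshold retains too many zero entries to be selected.

**Proof.** We show that, in each fold, every level to be excluded has a larger loss than a grid point that does not depend on the fold.

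Fix a fold. Let $\mu,Z,a$ refer to $T_k$, and let $Z'=Z^{V_k}$. Put $r=\sqrt{|T_k|/|V_k|}$, $x_{ij}=\mu_{ij}+Z_{ij}$ and $x'_{ij}=\mu_{ij}+rZ'_{ij}$. The loss of the fold, multiplied by $|T_k|$, is

$$\sum_{i,j}\theta_{ij}\{s_{a_{ij}\tau}(x_{ij})-x'_{ij}\}^2. \tag{13}$$

By (1), every summand is at most $CL$. Let $\mathcal N$ be the set of null entries, so that $|\mathcal N|\ge p^2/2$. Up to a term free of $\tau$, their contribution to (13) is

$$Q(\tau)=\sum_{\mathcal N}\theta_{ij}\{s_{a_{ij}\tau}(x_{ij})^2-2s_{a_{ij}\tau}(x_{ij})x'_{ij}\}.$$

Note that $Q(4\sqrt L)=0$.

Let $H(v)$ and $Y(v)$ be the sums in Lemma 4 taken over all of $\mathcal N$, with $H(v)=|\mathcal N|$ for $v<0$. Put $\bar Y(v)=\int_v^{3\sqrt L}|Y(u)|\,du$. By Lemma 4 and (7), for $0\le v\le3\sqrt L$,

$$E\big|H(v)-|\mathcal N|F(v)\big|+E|Y(v)|+(1+v)E\bar Y(v)\le Cp\{\sqrt{\kappa N(v)}+L^{-10}N(v)\}. \tag{14}$$

Let $\chi=1$ for the hard rule and $\chi=0$ for a Lipschitz rule. If $v\ge0$ and $|v-\tau|\le w$, then on $\mathcal N$,

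$$|s_{a_{ij}\tau}(x_{ij})-s_v(Z_{ij})|\le Cw\,I(|Z_{ij}|>v-3w)+C\chi\sqrt L\;I\big(\big||Z_{ij}|-v\big|\le3w\big).$$

Furthermore, with a derivative $s'_v$ bounded by a constant,

$$s_v(z)=\operatorname{sgn}(z)\Big\{\chi vI(|z|>v)+\int_v^\infty s_v'(u)I(|z|>u)\,du\Big\}.$$

Thus $|\sum_{\mathcal N}\theta_{ij}s_v(Z_{ij})Z'_{ij}|\le\chi v|Y(v)|+C\bar Y(v)$. Combining these bounds,

$$\begin{aligned}\Big|Q(\tau)-\sum_{\mathcal N}\theta_{ij}s_v(Z_{ij})^2\Big|\le{}&C\bar Y(v)+Cw\sqrt L\,H(v-3w)\\&+C\chi\big[v|Y(v)|+L\{H(v-4w)-H(v+3w)\}\big].\end{aligned} \tag{15}$$

Since $|s_v(z)|\ge(|z|-v)_+$, we also have

$$\sum_{\mathcal N}\theta_{ij}s_v(Z_{ij})^2\ge C_LL^{-1}H(v+L^{-1/2}). \tag{16}$$

*Proof of (i).* There are $O(L^{7/2})$ multiples $v$ of $w$ in $[0,\tau_1+2L^{-1/2}]$. At each of them, the right side of (14) is at most $CL^{-10}pN(v)$. By Markov's inequality, with probability tending to one,

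$$\big|H(v)-|\mathcal N|F(v)\big|+|Y(v)|+\bar Y(v)\le w\,pN(v)$$

holds at all these points.

Given $\tau\le\tau_1$, take the nearest such $v$. By (7), the right side of (15) is at most $CL^{-3/2}pN(v)$, while that of (16) is at least $cL^{-1}pN(v)$. Hence $Q(\tau)\ge cps_*L^{19}$. The entries outside $\mathcal N$ contribute at most $Cps_*L^5$ to (13) at any level. So $\tau$ has a larger loss than $4\sqrt L$.

From now on let $\tau\ge\tau_1$. By (9), the number of weak entries that survive at any such level is $O_p(p^{1-c}s_*L^4)$. The contribution of the weak entries to (13) therefore varies by $o_p(ps_*)$.

*Proof of (ii).* Define $\tau_0$ by $N(\tau_0)=s_*L$, and put $t_u=\tau_0-uL^{-1/2}$. Since $M\ge L$, there is a grid point $\tau^\circ\in[\tau_0,\tau_0+L^{-1/2}]$. By (15) with $v=\tau^\circ$,

$$|Q(\tau^\circ)|\le C\sum_{\mathcal N}(|Z_{ij}|-\tau_0)_+^2+C\bar Y(\tau_0)+Cw\sqrt L\,H(t_1)=O_p(ps_*).$$

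Indeed, by (7), (9) and (14), the expectations of the three terms on $\mathcal E$ are at most $CpN(\tau_0)/L$, $Cp(\sqrt{\kappa s_*}+s_*)$ and $Cps_*$.

Consider the $O(L)$ integers $u\ge1$ with $t_u\ge\tau_1$. By (7), $N(t_u)\ge e^{cu}s_*L$. For all $\tau\in[t_{u+1},t_u]$, (15) and (16) with $v=\tau$ give

$$Q(\tau)\ge C_LL^{-1}H(t_{u-1})-C\bar Y(t_{u+1})-Cw\sqrt L\,H(t_{u+2}).$$

By (14) and Markov's inequality, the right side is at least $cpN(t_u)/L\ge ce^{cu}ps_*$, except with probability

$$C\sqrt{\kappa L/N(t_u)}+CL^{-9}\le Ce^{-cu}+CL^{-9}.$$

The lower bound thus holds for all these $u\ge u_0$ simultaneously, with probability at least $1-Ce^{-cu_0}-o(1)$.

Each summand of (13) is Lipschitz in $\tau$ with constant $C\sqrt L$. Between $\tau\in[t_{u+1},t_u]$ and $\tau^\circ$, the strong entries therefore change (13) by at most $C(u+2)ps_*$. The loss at $\tau$ exceeds the loss at $\tau^\circ$ by at least

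$$ps_*\{ce^{cu}-C(u+2)-O_p(1)\},$$

where the last term does not depend on $u$. For a large constant $u_0$, it follows that $\hat\tau\ge t_{u_0}$ with probability arbitrarily close to one. Finally, $N(t_{u_0})\le e^{6u_0}s_*L$ by (7).

*Proof of (iii).* For a large constant $A$, define $\tau_2$ by $N(\tau_2)=As_*$, and let $\tau\in[\tau_1,\tau_2]$. A surviving null entry contributes $\theta_{ij}x_{ij}(x_{ij}-2x'_{ij})$ to $Q(\tau)$. This is at least $cL$ if $|x'_{ij}|\le\tau_1/4$, and it is always at least $-CL$.

By (9), the number of null entries with $|Z_{ij}|>\tau_1-2w$ and $|x'_{ij}|>\tau_1/4$ is $O_p\{p^{1-c}N(\tau_1)\}=o_p(ps_*)$. Every null entry with $|Z_{ij}|>\tau_2+2w$ survives. By (14), there are at least $cAps_*$ of these, except with probability $CA^{-1/2}+o(1)$.

Hence $Q(\tau)\ge cALps_*$ throughout $[\tau_1,\tau_2]$. The strong entries contribute at most $CLps_*$ to (13). For large $A$, every level in this interval therefore has a larger loss than $4\sqrt L$. ∎

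**Proof of Theorem 1.** Let $\mu,Z,a$ refer to the full sample. Define $t$ by $N(t)=As_*L$. By Lemma 6(ii) and (7), for a large constant $A$, all thresholds $\lambda=a_{ij}\hat\tau$ lie in $[t,5\sqrt L]$ with probability arbitrarily close to one.

For such $\lambda$, the error $|s_\lambda(\mu_{ij}+Z_{ij})-\mu_{ij}|$ is at most $8\sqrt L$ by (1). Since $|s_\lambda(z)|\le\Lambda(|z|-\lambda)_+$, it is also at most $(\Lambda+1)|\mu_{ij}|+\Lambda(|Z_{ij}|-t)_+$. Therefore

$$\sqrt n\,\|\widehat{\boldsymbol\Sigma}^*_y-\boldsymbol\Sigma_y\|_1\le C\max_i\sum_j\min(|\mu_{ij}|,\sqrt L)+C\max_i\sum_j(|Z_{ij}|-t)_+.$$

The first term is at most $Cs_*\sqrt L$ by (12). By Lemma 5 with $\beta=1$ and $\nu=As_*L$, the second is at most $C(As_*L+\kappa L)/t\le CAs_*\sqrt L$ with probability tending to one. Since $s_*\sqrt{L/n}=s_1(L/n)^{(1-\iota)/2}$, this proves (5). ∎

**Proof of Theorem 2 and Remark 2.** For either type of rule, a surviving entry has standardized error at most $8\sqrt L$. An entry set to zero has error at most $\min(|\mu_{ij}|,8\sqrt L)$. Let $D$ be the largest number of surviving null or weak entries in a row. By (12) and the count of strong entries,

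$$\|\widehat{\boldsymbol\Sigma}^*_y-\boldsymbol\Sigma_y\|_1\le C(s_*+D)\sqrt{L/n}. \tag{17}$$

For the hard rule, define $t$ by $N(t)=As_*$. By Lemma 6, for large $A$ and with probability arbitrarily close to one, null survivors have $|Z_{ij}|>t$ and weak survivors have $|Z_{ij}|>\tau_1/2$. Apply Lemma 5 to the null entries at level $t$ and to the weak entries at level $\tau_1/2$. In both cases we may take $\nu=As_*$ and $e^\beta=e+g\le CL$. This gives

$$D=O_p\{s_*(1+g)/\log(e+g)\}.$$

Theorem 2 follows from (17) and the bound $g\le CL(L/n)^{\iota/2}$.

Under the conditions of Remark 2, $\tau_1/\sqrt L\to\sqrt2$. As $\sqrt2$ is not a grid point, Lemma 6(i) gives $\hat\delta\ge\sqrt2+c$ with probability tending to one. Use Lemma 5 at the levels $(\sqrt2+c/2)\sqrt L$ and $\tau_1/2$. In both applications we may take $\nu=p^{-c'}$ and $\beta=c'L$ for a small $c'>0$. Hence $D\le C\kappa$, and (17) gives (5). ∎

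In the last two proofs, a *signal* is an off-diagonal entry equal to $\sigma_n$. Put $n_1=n(1-1/K)$, so that $|T_k|=n_1\{1+O(1/L)\}$.

**Proof of Theorem 3.** Define $\tau_0$ by $N(\tau_0)=1/L$, and take $\sigma_n=\tau_0/\sqrt{n_1}$. In every training sample, the signals have $\mu_{ij}=\tau_0+o(1)$. Let $\tau^\circ$ be a grid point in $[\tau_0,\tau_0+L^{-1/2}]$, and consider raising the level to any $\tau\ge\tau_0+4L^{-1/2}$.

No diagonal entry is deleted. Deleting any other entry changes (13) by $\theta_{ij}x_{ij}(2x'_{ij}-x_{ij})$, which is always at least $-CL$. For a signal with $|Z_{ij}|\le\tau_0/10$ and $r|Z'_{ij}|\le\tau_0/10$, the change is at least $cL$. By (9), only $O_p(p^{1-c})$ signals violate these two inequalities, and only $O_p(p/L)$ zero entries survive at $\tau^\circ$.

Every signal with $x_{ij}-\tau_0\in(2L^{-1/2},3L^{-1/2})$ is kept at $\tau^\circ$ and deleted at $\tau$. By Lemma 2, this event has probability at least $cL^{-1/2}$, and it is independent across the $\lfloor p/4\rfloor$ pairs. The loss of every fold therefore rises by at least $cp\sqrt L-O_p(p)$, uniformly in $\tau$. It follows that $\hat\tau\le\tau_0+4L^{-1/2}$ with probability tending to one.

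Put $t=\tau_0+5L^{-1/2}$. Then $N(t)\asymp1/L$ and $t^2=(2+o(1))L$. Every zero entry whose full-sample value satisfies $|Z_{ij}|>t$ is retained.

Among the coordinates that belong to no signal pair, choose disjoint sets $\mathcal I$ and $\mathcal J$ of sizes $\lfloor p^{1/5}\rfloor$ and $\lfloor p/4\rfloor$. Condition on the series in $\mathcal I$. The vectors $(Z_{ij})_{i\in\mathcal I}$, $j\in\mathcal J$, are then independent centered Gaussian vectors with covariance matrix $(\hat\sigma_{ii'})_{i,i'\in\mathcal I}$. With probability tending to one, this matrix is entrywise within $C\sqrt{L/n}$ of the identity.

On that event, a column exceeds $t$ in absolute value in one given row with probability $(1+o(1))F(t)$, and in two given rows with probability at most $p^{-2+o(1)}$. Let $D_i$ count the columns that exceed $t$ in row $i$ and in no other row of $\mathcal I$. These are multinomial counts with means between $c/L$ and $1$. For $d=\lfloor L/(20\log L)\rfloor$,

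$$P(D_i\ge d)\ge c\{c/(Ld)\}^d\ge p^{-1/6}.$$

Multinomial counts satisfy $P(\max_iD_i<d)\le\prod_iP(D_i<d)$ (Mallows, 1968). This product is at most $(1-p^{-1/6})^{|\mathcal I|}\to0$. Some row therefore contains $d$ errors, each larger than $t/\sqrt n$. Its absolute sum and its Euclidean norm give the two bounds. ∎

**Proof of Theorem 4.** Fix a small $\eta_1>0$. Put $\delta_0=\sqrt{2\vartheta_1}+\eta_1$ and $\sigma_n=(\delta_0+\eta_1)\sqrt{L/n_1}$. By (8), $\hat\Gamma_{ij,U}(0)=1+o_p(1)$ uniformly over $i\ne j$. The two procedures thus have the same off-diagonal thresholds up to a factor $1+o_p(1)$, and the argument below applies to each.

We first show that the selected value is below $\delta_0+2\eta_1$ with probability tending to one. This is trivial if $\delta_0+2\eta_1>4$. Otherwise, take grid points $\delta^\circ\to\delta_0$ and compare $\delta^\circ$ with any $\delta\ge\delta_0+2\eta_1$.

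In fold $k$, measure entries in units of $\sqrt{L/|T_k|}$, so that the loss of each entry is bounded. The absolute training and validation errors of the signals and diagonal entries sum to $O_p(pL^{-1/2})$. There are three contributions.

- *Zero entries.* By (9), the number that survive at $\delta^\circ$ is $O_p\big(p^{2-\delta_0^2/(2\vartheta_1)+o(1)}+p^{1-\delta_0^2/(2\vartheta_2)+o(1)}\big)=o_p(p)$. Their loss changes by $o_p(p)$.
- *Signals.* By (1), their average loss at $\delta^\circ$ is at most $\delta_0^2+o_p(1)$. At $\delta$, all but $o_p(p)$ of them are set to zero, so their average loss is at least $(\delta_0+\eta_1)^2-o_p(1)$.
- *Diagonal entries.* The loss has the form $\{b(\delta)+e_i\}^2$, where $e_i$ is the validation value minus the training value. For the three rules considered, the shrinkage $b(\delta)\ge0$ is bounded and nondecreasing. Raising $\delta$ lowers this loss by at most $C|e_i|$, and these terms sum to $o_p(p)$.

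Uniformly in $\delta\ge\delta_0+2\eta_1$, the loss of each fold therefore exceeds its loss at $\delta^\circ$ by at least $cp-o_p(p)$. This proves the claim.

Now put $v=(\delta_0+3\eta_1)\sqrt{L/\vartheta_2}$. For small $\eta_1$,

$$N(v)=p^{1-(\delta_0+3\eta_1)^2/(2\vartheta_2)+o(1)}\to\infty.$$

Since $\kappa\le2$, Lemma 4 shows that, with probability tending to one, at least $N(v)/2$ zero entries of row $p$ have sample covariance larger than $(\delta_0+3\eta_1)\sqrt{L/n}$ in absolute value. By (1), each has magnitude at least $(\eta_1/2)\sqrt{L/n}$ after thresholding. The Euclidean norm of this row of the error matrix is thus at least $c\{N(v)L/n\}^{1/2}$. Choosing $\eta_1$ small in terms of $\eta_0$ completes the proof. ∎
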